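\documentclass[12pt]{amsart}
\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Sharp Laws of Large Numbers for random semigroups]
{Sharp Laws of Large Numbers \\ for random semigroups without a common domain, \\ and uniform smoothness}
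\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider compositions $e^{-L_1t/n}\ldots e^{-L_nt/n}$ of i.i.d.\ random semigroups whose generators need not have a common domain.
We assume that the family is stable, that it has a mean generator in the sense of Chernoff, and that the orbits starting in a core of the mean generator have a modulus of continuity $\varphi$ with a square integrable constant, where $\varphi(t)/t\to\infty$ as $t\to0$.
For every Banach space $\Xcal$ and every such $\varphi$ we find conditions for the Weak and the Strong Law of Large Numbers at a fixed time which are sufficient on $\Xcal$, and necessary and sufficient for the whole class on $\ell_2(\Xcal)$.
In particular, the Strong Law holds on $\ell_2(\Xcal)$ for some H\"older exponent below one if and only if $\Xcal$ has an equivalent uniformly smooth norm.
On $\ell_2$ the thresholds are $\sqrt t$ for the Weak Law and $\sqrt{t/\ln(1/t)}$ for the Strong Law.
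We construct two Hamiltonians whose random Trotter products converge in probability and diverge almost surely.
\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}

The compositions $e^{-L_1t/n}\ldots e^{-L_nt/n}$ of i.i.d.\ random semigroups are a noncommutative counterpart of sample means.
They describe random quantum dynamics \cite{OSS19, GOSS} and randomized product formulas \cite{CHKT}.
For Hilbert spaces, sufficient conditions for the Law of Large Numbers and examples of its violation can be found in \cite{Sakbaev16, OSS19}.

Dzhenzher and Sakbaev obtained the Strong Law of Large Numbers (SLLN) on uniformly smooth Banach spaces, first for bounded generators \cite{DS1} and then for bounded random perturbations of one unbounded generator \cite{DS2}.
In \cite[\S4]{DS2} they asked for the sharp restrictions on the space.
For sums of independent vectors, such restrictions are classical \cite{Beck, HJP}.
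For i.i.d.\ semigroups, the known results suggest that there are none.
Komagorov \cite{Komagorov} proved the SLLN for Bochner integrable bounded generators on every Banach space.
The random Trotter formula of Kurtz \cite{Kurtz}, in which unbounded generators are averaged on a common domain, does not use the geometry either.

All these strong laws need a dense set of vectors on which the generators are defined simultaneously.
Even for a Schr\"odinger operator with a point interaction at a random position, there may be no such nonzero vector.
We show that the geometry of the space becomes decisive once the common domain is given up.
We replace the differentiability of orbits by a modulus of continuity, and determine exactly which moduli imply the Weak Law of Large Numbers (WLLN) and which imply the SLLN, for stable random semigroups with a mean generator on $\ell_2(\Xcal)$.
It turns out that some modulus rougher than the linear one is allowed if and only if $\Xcal$ is uniformly smooth after a renorming.
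So the hypothesis of \cite{DS2} is the sharp one in this larger class.
Moreover, the WLLN does not imply the SLLN, even for a random unitary group with two values.

The paper has the following plan.
The definitions and the results, of which Theorem~\ref{t:main} is the main one, are in~\S\ref{s:basic}.
We prove the sufficient conditions in~\S\ref{s:suff}, construct the unitary examples in~\S\ref{s:unitary}, and prove Theorem~\ref{t:main} in~\S\ref{s:main}.
The scope of the results is discussed in~\S\ref{s:concl}.

\section{Basic notions and results}\label{s:basic}

All Banach spaces are complex and nonzero.
A space $\Xcal$ is \textbf{\emph{uniformly smooth}} if $\norm{x+ty}+\norm{x-ty}=2+o(t)$ as $t\to0$, uniformly in unit vectors $x,y$.
By $\ell_2(\Xcal)$ we denote the space of square summable sequences in $\Xcal$.

Let $\eta=(\eta_1,\ldots,\eta_n)$ be uniformly distributed on $\{\pm1\}^n$.
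We call $d_1,\ldots,d_n$ \textbf{\emph{dyadic differences}} if $d_k(\eta)=\eta_kx_k(\eta_1,\ldots,\eta_{k-1})$ with $\Xcal$-valued functions $x_k$.
Denote by $\tau_n(\Xcal)$ the least constant such that all dyadic differences satisfy
\[
 \Expect\Bigl\|\sum_{k=1}^nd_k\Bigr\|^2\leq\tau_n(\Xcal)^2\sum_{k=1}^n\Expect\norm{d_k}^2 .
\]
These are the usual martingale type $2$ constants for $n$ steps; see \cite{Pisier16, Wenzel}.
Clearly $1\leq\tau_n(\Xcal)\leq\sqrt n$, and $\tau_n=1$ for Hilbert spaces.
Summation over the coordinates gives $\tau_n(\ell_2(\Xcal))=\tau_n(\Xcal)$.

A \textbf{\emph{modulus}} is a continuous nondecreasing concave function $\varphi\colon[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(t)/t\to\infty$ as $t\to0$.
Only its values near zero matter.
For example, $t^\alpha$ is a modulus for $0<\alpha<1$.

Let $(\Omega,\sigma_\Omega,\Pr)$ be a probability space.
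A \textbf{\emph{random semigroup}} on $\Xcal$ is a family of strongly continuous semigroups $U_\omega(t)=e^{-L(\omega)t}$, $\omega\in\Omega$, such that $U(t)x$ is Bochner measurable for all $t\geq0$ and $x\in\Xcal$.
Denote by $\Rcal_\varphi(\Xcal)$ the class of random semigroups with the following three properties.
\begin{itemize}
\item[(A1)] \emph{Stability.} There are $M\geq1$ and $\gamma\geq0$ such that for all $k$, $\omega_i$ and $t_i\geq0$
\[
 \norm{U_{\omega_1}(t_1)\ldots U_{\omega_k}(t_k)}\leq Me^{\gamma(t_1+\ldots+t_k)}.
\]
\item[(A2)] \emph{Mean generator.} Put $F(t)x:=\Expect U(t)x$. There are a strongly continuous semigroup $e^{-L_0t}$ and a core $D$ of $L_0$ such that $(F(t)y-y)/t\to-L_0y$ as $t\to+0$ for each $y\in D$.
\item[(A3)] \emph{Regularity.} For each $y\in D$ there is a random variable $\xi_y$ with $\Expect\xi_y^2<\infty$ such that
\[
 \norm{U(t)y-y}\leq\xi_y\,\varphi(t)\quad\text{for }0\leq t\leq1.
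\]
\end{itemize}
Property (A1) is automatic for contractions.
Properties (A1) and (A2) are the assumptions under which the Chernoff Product Formula \cite{Chernoff, EN} gives $F(t/n)^nx\to e^{-L_0t}x$.
The semigroups of \cite{DS2} satisfy (A1), (A2), and (A3) with $t$ in place of $\varphi(t)$.
In general, the vectors of $D$ need not lie in the domain of any $L(\omega)$.

Let $\omega_1,\omega_2,\ldots$ be the coordinates of the product space $\Omega^{\N}$. Denote
\[
 U_i:=U_{\omega_i},\qquad W_n(s):=U_1(s)\ldots U_n(s)=e^{-L_1s}\ldots e^{-L_ns},\qquad W_0(s):=I .
\]
We say that $U$ satisfies the \textbf{\emph{WLLN}} (respectively, the \textbf{\emph{SLLN}}) if for each $x\in\Xcal$ and each $t>0$
\[
 \norm{W_n(t/n)x-e^{-L_0t}x}\xrightarrow[n\to\infty]{}0
\]
in probability (respectively, almost surely).
The two laws are governed by the conditions
\begin{gather}
 \lim_{n\to\infty}\sqrt n\,\tau_n(\Xcal)\,\varphi(1/n)=0,\tag{W}\label{eq:W}\\
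 \lim_{n\to\infty}\sqrt n\,\bigl(\tau_n(\Xcal)+\sqrt{\ln n}\,\bigr)\,\varphi(1/n)=0.\tag{S}\label{eq:S}
\end{gather}

\begin{theorem}[Sufficient conditions; proved in \S\ref{s:suff}]\label{t:suff}
Let $\Xcal$ be a Banach space, $\varphi$ a modulus, and $U\in\Rcal_\varphi(\Xcal)$.
\begin{itemize}
\item[(a)] If \eqref{eq:W} holds, then $U$ satisfies the WLLN.
\item[(b)] If \eqref{eq:S} holds, then $U$ satisfies the SLLN.
\item[(c)] Suppose that \eqref{eq:S} holds and that the semigroups are analytic with $\norm{Le^{-Ls}}\leq C/s$ for $0<s\leq1$ and a non-random $C$. Then for each $x\in\Xcal$ and $T>0$, almost surely, the convergence in the SLLN is uniform in $t\in[0,T]$.
\end{itemize}
\end{theorem}

\begin{theorem}[Criteria for the WLLN and the SLLN; proved in \S\ref{s:main}]\label{t:main}
Let $\Xcal$ be a Banach space and $\varphi$ a modulus.
\begin{itemize}
\item[(a)] All $U\in\Rcal_\varphi(\ell_2(\Xcal))$ satisfy the WLLN if and only if \eqref{eq:W} holds.
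\item[(b)] All $U\in\Rcal_\varphi(\ell_2(\Xcal))$ satisfy the SLLN if and only if \eqref{eq:S} holds.
\end{itemize}
If one of the conditions fails, then the corresponding law fails for a random semigroup which takes at most four values.
\end{theorem}

We pass to $\ell_2(\Xcal)$ because an individual space may carry no unbounded generators at all, as is the case for $\ell_\infty$ \cite{Lotz}.

\begin{corollary}[Characterization of uniform smoothness]\label{c:smooth}
For a Banach space $\Xcal$ the following are equivalent:
\begin{itemize}
\item[(i)] $\Xcal$ has an equivalent uniformly smooth norm;
\item[(ii)] for some $\alpha\in(0,1)$, all $U\in\Rcal_{t^\alpha}(\ell_2(\Xcal))$ satisfy the SLLN;
\item[(iii)] for some modulus $\varphi$, all $U\in\Rcal_\varphi(\ell_2(\Xcal))$ with at most four values satisfy the WLLN.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (i). By Pisier's theorem \cite{Pisier75, Pisier16}, there are $p\in(1,2]$ and $C$ such that $\Expect\norm{\sum d_k}^2\leq C\,\Expect(\sum\norm{d_k}^p)^{2/p}$ for all martingale differences in $\Xcal$.
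By H\"older's inequality, $\sqrt n\,\tau_n(\Xcal)=O(n^{1/p})$. So (ii) holds for each $\alpha\in(1/p,1)$.
Clearly (ii) implies (iii).

Assume (iii). Then \eqref{eq:W} holds, and $n\varphi(1/n)\to\infty$ gives $\tau_n(\Xcal)=o(\sqrt n)$.
If (i) fails, then $\Xcal^*$ has no equivalent uniformly convex norm.
By the theorem of James and Enflo \cite{James, Enflo}, there is $\delta>0$ such that for every $n$ the unit ball of $\Xcal^*$ contains all values of a function
\[
 g=g_0+\sum_{k=1}^n\eta_kx_k^*(\eta_1,\ldots,\eta_{k-1}),\qquad\text{where $g_0$ is constant and }\norm{x_k^*}>\delta\text{ everywhere.}
\]
Take unit vectors $x_k(\eta_1,\ldots,\eta_{k-1})$ with $x_k^*(x_k)\geq\delta$.
Then $\Expect\norm{\sum\eta_kx_k}\geq\Expect\,g(\sum\eta_kx_k)\geq n\delta$.
Hence $\tau_n(\Xcal)\geq\delta\sqrt n$, a contradiction.
\end{proof}

For $\Xcal=\Cx$, Theorem~\ref{t:main} says that on $\ell_2$ the exact conditions are $\varphi(t)=o(\sqrt t)$ for the WLLN and $\varphi(t)=o(\sqrt{t/\ln(1/t)})$ for the SLLN.
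The next theorem shows that the gap between them occurs in quantum dynamics.
It also shows that, unlike in \cite{DS2}, uniformity in $t$ requires an additional assumption such as the one in Theorem~\ref{t:suff}(c).

\begin{theorem}[Random unitary groups; proved in \S\ref{s:unitary}]\label{t:unitary}
Let $\varphi$ be a modulus.
\begin{itemize}
\item[(a)] Suppose that $\sqrt{n\ln n}\,\varphi(1/n)\not\to0$. Then there are self-adjoint operators $H_+,H_-\geq-1$ on $\ell_2$ with a common form domain, and a vector $x$, with the following property. The random group equal to $e^{-iH_\pm t}$ with probabilities $1/2$ lies in $\Rcal_\varphi(\ell_2)$ and satisfies the WLLN, but $W_n(1/n)x$ diverges almost surely.
\item[(b)] For every $\varphi$ there are a random unitary group in $\Rcal_\varphi(\ell_2)$, with infinitely many values, and a vector $x$ such that for no $T>0$ does $\sup_{t\in[0,T]}\norm{W_n(t/n)x-e^{-L_0t}x}$ tend to zero in probability.
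\end{itemize}
\end{theorem}

We finish this section with an application.
Let $H_0=-d^2/dx^2$ on $L_2(\R)$. Let $H(a)=H_0+\delta_a$ be the operator of the form $\norm{y'}^2+|y(a)|^2$ on $W^{1,2}(\R)$.
A function from $D(H(a))\cap D(H(a'))$ with $a\neq a'$ vanishes at $a$.
So if $a$ has a positive density, then no nonzero vector lies in $D(H(a))$ almost surely.

\begin{theorem}[SLLN for a random point interaction]\label{t:point}
Let $a_1,a_2,\ldots$ be i.i.d.\ real random variables with a bounded density $V$.
Then for each $t>0$, almost surely, $e^{-iH(a_1)t/n}\ldots e^{-iH(a_n)t/n}$ converges to $e^{-i(H_0+V)t}$ in the Strong Operator Topology.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:suff}(b) and separability, it suffices to check (A2) and (A3) for $D=W^{2,2}(\R)$ and $\varphi(t)=t^{3/4}$.
For a bounded function $q$ on $[0,t]$ put $\hat q(\lambda)=\int_0^te^{i\lambda r}q(r)\,dr$. Then
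\begin{equation}\label{eq:delta}
 \Bigl\|\int_0^te^{iH_0r}\delta_a\,q(r)\,dr\Bigr\|_2^2=\frac1{2\pi}\int_0^\infty|\hat q(\lambda)|^2\frac{d\lambda}{\sqrt\lambda}\leq Ct^{3/2}\sup|q|^2 .
\end{equation}
Here we used $|\hat q|\leq t\sup|q|$ for $\lambda\leq1/t$ and the Plancherel theorem for $\lambda>1/t$.

For $y\in D$, the functions $y_t:=e^{-iH(a)t}y$ are bounded in $W^{1,2}$ uniformly in $a$ and $t$, by the conservation of energy. In $W^{-1,2}$ we have
\[
 y_t=e^{-iH_0t}y-i\int_0^te^{-iH_0(t-r)}\delta_a\,y_r(a)\,dr .
\]
By \eqref{eq:delta}, $\norm{y_t-y}_2\leq C_yt^{3/4}$ for $t\leq1$, which is (A3).
Since $\norm h_\infty^2\leq\norm h_2\norm{h'}_2$, we get $\norm{y_t-y}_\infty=O(t^{3/8})$.
So by \eqref{eq:delta} we may replace $y_r(a)$ by $y(a)$ with an error $O(t^{9/8})$, uniformly in $a$.
As $\Expect\,y(a)\delta_a=Vy\in L_2$, we obtain $F(t)y=y-it(H_0+V)y+o(t)$, which is (A2).
\end{proof}

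\section{Proof of Theorem~\ref{t:suff}}\label{s:suff}

We need a tail bound for martingales in an arbitrary Banach space.
The following lemma is a variant of the results of Rakhlin and Sridharan \cite{RS}.
Its proof combines an extremal function, as in \cite{Pisier75}, with a self-normalized bound, as in \cite{BT}.
We write $\Expect_{k-1}$ for the conditional expectation given the first $k-1$ steps.

\begin{lemma}\label{l:tail}
Let $\mu_k=d_1+\ldots+d_k$, $0\leq k\leq n$, be a martingale in $\Xcal$. Let $a>0$ be a constant such that $\Expect_{k-1}\norm{d_k}^2\leq a^2$ for all $k$.
Then $\Expect\norm{\mu_n}\leq2a\sqrt n\,\tau_n(\Xcal)$, and for each $u>0$
\[
 \Pr\Bigl\{\norm{\mu_n}>a\sqrt n\,(2\tau_n(\Xcal)+u),\ \ \sum_{k=1}^n\norm{d_k}^2\leq2na^2\Bigr\}\leq e^{-u^2/14}.
\]
\end{lemma}

\begin{proof}
Put $\tau:=\tau_n(\Xcal)$ and $\theta:=\tau/(4a\sqrt n)$. For $0\leq k\leq n$ define
\[
 B_k(x):=\sup\Bigl(\Expect\Bigl\|x+\sum_{i=1}^kh_i\Bigr\|-\theta\sum_{i=1}^k\Expect\norm{h_i}^2\Bigr),
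\]
where the supremum is over all dyadic differences $h_1,\ldots,h_k$.
The functions $B_k$ are convex and $1$-Lipschitz, $B_0(x)=\norm x$, and $B_k(0)\leq\sup_v(\tau v-\theta v^2)=a\sqrt n\,\tau$.
Joining two dyadic sequences by a first step $\eta_1y$, we get
\[
 \tfrac12\bigl(B_k(x+y)+B_k(x-y)\bigr)\leq B_{k+1}(x)+\theta\norm y^2 .
\]
Let $d$ be a mean zero random vector and $d'$ its independent copy.
By Jensen's inequality and the symmetry of $d-d'$,
\[
 \Expect B_k(x+d)\leq\Expect B_k(x+d-d')\leq B_{k+1}(x)+4\theta\,\Expect\norm d^2 .
\]
Apply this to the conditional distribution of $d_k$.
With $Y_k:=B_{n-k}(\mu_k)-\Expect_{k-1}B_{n-k}(\mu_k)$ we get $B_{n-k}(\mu_k)\leq B_{n-k+1}(\mu_{k-1})+4\theta a^2+Y_k$. Hence
\[
 \norm{\mu_n}\leq2a\sqrt n\,\tau+\sum_{k=1}^nY_k .
\]
This gives the first assertion.

By the Lipschitz property, $|Y_k|\leq\norm{d_k}+a$ and $\Expect_{k-1}Y_k^2\leq a^2$.
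The inequality $e^{x-x^2/2}\leq1+x+x^2/2$, valid for all real $x$, gives $\Expect_{k-1}e^{\lambda Y_k-\lambda^2Y_k^2/2}\leq e^{\lambda^2a^2/2}$. Thus
\[
 \Expect\exp\Bigl(\lambda\sum Y_k-\frac{\lambda^2}2\Bigl(na^2+\sum Y_k^2\Bigr)\Bigr)\leq1 .
\]
On the event in the statement, $\sum Y_k>ua\sqrt n$ and $na^2+\sum Y_k^2\leq7na^2$.
It remains to use Markov's inequality with $\lambda=u/(7a\sqrt n)$.
\end{proof}

We apply the lemma to the standard telescoping martingale (cf.\ \cite{CHKT}), taken along a path in $D$.

\begin{proof}[Proof of Theorem~\ref{t:suff}]
Fix $x\in\Xcal$, $T>0$ and $\delta>0$, and put $K:=Me^{\gamma T}$.
There is a polynomial $v(r)$ with coefficients in $D$ such that
\[
 \norm{v(r)-e^{-L_0r}x}\leq\delta\quad\text{and}\quad\norm{v'(r)+L_0v(r)}\leq\delta\quad\text{for }r\in[0,T].
\]
Indeed, we may approximate $x$ by a vector from $D(L_0^2)$. Its orbit lies in $C^1([0,T];D(L_0))$, where $D(L_0)$ has the graph norm. Such polynomials are dense in this space because $D$ is a core.

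The values of $v$ lie in a finite-dimensional subspace of $D$.
So by (A2) we have $\norm{F(s)v(r)-v(r+s)}\leq2\delta s$ for all small $s$ and all $r\in[0,T-s]$.
Let $t\in[0,T]$, $s=t/n$ and $v_k:=v(ks)$. Omitting the argument $s$, we have
\[
 W_nv_0-v_n=\sum_{k=1}^nW_{k-1}(U_k-F)v_{n-k}+\sum_{k=1}^nW_{k-1}(Fv_{n-k}-v_{n-k+1}).
\]
Denote the first sum by $\mu_n(t)$ and its terms by $d_k$. For large $n$ and all $t\in[0,T]$ we get
\begin{equation}\label{eq:reduce}
 \norm{W_n(t/n)x-e^{-L_0t}x}\leq\norm{\mu_n(t)}+(K+1+2KT)\delta .
\end{equation}
The $d_k$ are martingale differences with respect to $\sigma(\omega_1,\ldots,\omega_k)$.
By concavity, $\varphi(s)\leq\max(1,T)\varphi(1/n)$.
So (A3), applied to the coefficients of $v$, gives for $n\geq T$
\[
 \norm{d_k}\leq\varphi(1/n)\,\zeta(\omega_k),
\]
where $\zeta\geq1$ is square integrable and does not depend on $k$, $n$ and $t$.
Thus Lemma~\ref{l:tail} applies with $a^2=\varphi(1/n)^2\,\Expect\zeta^2$.

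(a) Under \eqref{eq:W} we have $\Expect\norm{\mu_n(t)}\to0$. Since $\delta$ is arbitrary, \eqref{eq:reduce} gives the WLLN.

(b) By the scalar SLLN, almost surely $\sum_{k\leq n}\zeta(\omega_k)^2\leq2n\,\Expect\zeta^2$ for all large $n$.
Let $G_n\subset[0,T]$ be any non-random sets of cardinality $O(n^4)$.
Use Lemma~\ref{l:tail} with $u^2=84\ln n$, so that $e^{-u^2/14}=n^{-6}$.
By the Borel--Cantelli lemma and \eqref{eq:S}, almost surely $\max_{t\in G_n}\norm{\mu_n(t)}\to0$.
Letting $\delta\to0$ along a sequence, we obtain
\begin{equation}\label{eq:grid}
 \max_{t\in G_n}\norm{W_n(t/n)x-e^{-L_0t}x}\xrightarrow[n\to\infty]{a.s.}0 .
\end{equation}
For $G_n=\{t\}$ this is the SLLN.

(c) Take $G_n=n^{-4}\Z\cap[0,T]$.
If $t,t'\in[n^{-2},T]$ and $|t-t'|\leq n^{-4}$, then $\norm{U(t/n)-U(t'/n)}\leq Cn^{-2}$, and so $\norm{W_n(t/n)-W_n(t'/n)}\leq CK^2/n$.
Hence \eqref{eq:grid} extends to all $t\in[n^{-2},T]$.
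For $t\leq n^{-2}$ and $y\in D$ we have
\[
 \norm{W_n(t/n)y-y}\leq K\varphi(n^{-3})\sum_{k=1}^n\xi_y(\omega_k).
\]
This tends to zero almost surely, because $\varphi(n^{-3})=o(n^{-3/2})$ by \eqref{eq:S}.
It remains to approximate $x$ by vectors $y\in D$.
\end{proof}

\section{Proof of Theorem~\ref{t:unitary}}\label{s:unitary}

Call a sequence of positive integers $n_1<n_2<\ldots$ \textbf{\emph{sparse}} for a modulus $\varphi$ if for all $j$
\[
 \varphi(1/n_{j+1})\leq\tfrac12\varphi(1/n_j)\quad\text{and}\quad n_{j+1}\varphi(1/n_{j+1})\geq2n_j\varphi(1/n_j).
\]
Every infinite subset of $\N$ contains a sparse sequence, and subsequences of a sparse sequence are sparse.
For a sparse sequence
\begin{equation}\label{eq:sparse}
 \sum_j\varphi(1/n_j)\min(1,n_jt)\leq4\varphi(t).
\end{equation}
Indeed, each term is at most $\varphi(t)$ by monotonicity and concavity. The terms with $n_jt<1$ at least double with $j$, and the other terms at least halve.

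We use a Friedrichs model \cite{Friedrichs} with sparse frequencies.
Let $\psi$ be a modulus, let $(n_j)$ be sparse for $\psi$, and put $a_j:=\psi(1/n_j)$. Assume that $K:=\sum_jn_ja_j^2\leq1$.
Let $e_0,e_1,\ldots$ be an orthonormal basis of $\ell_2$; the scalar product is linear in the first argument.
Let $\Lambda$ be the self-adjoint operator with $\Lambda e_0=0$ and $\Lambda e_j=n_je_j$. Define
\[
 a:=\sum_{j\geq1}a_je_j,\qquad B_\pm x:=x\pm\langle x,e_0\rangle a,\qquad H_\pm:=B_\pm^*\Lambda B_\pm-K\langle\cdot,e_0\rangle e_0 .
\]
The operators $B_\pm$ are bounded and mutually inverse. So $H_\pm$ are self-adjoint and $H_\pm\geq-1$.
Both have the form domain $D(\Lambda^{1/2})$, since $a\in D(\Lambda^{1/2})$. A direct computation gives
\begin{equation}\label{eq:H}
 H_\pm e_j=n_je_j\pm n_ja_je_0\quad(j\geq1),\qquad H_\pm(e_0\mp a)=-Ke_0 .
\end{equation}
Denote $U_\pm(t):=e^{-iH_\pm t}$.

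\begin{lemma}\label{l:model}
\begin{itemize}
\item[(i)] $\norm{U_\pm(t)e_0-e_0}\leq|t|+2\sum_ja_j\min(1,n_j|t|)$ for all $t\in\R$.
\item[(ii)] $U_\pm(t)e_0=f(t)e_0\pm b(t)$, where $b(t)\perp e_0$ and $f(t)=1+o(t)$ as $t\to0$.
\item[(iii)] Let $j$ be large, $N:=n_j$, $\rho:=a_j$ and $s\in[\frac1{2N},\frac1N]$. Then $\norm{U_\pm(r)e_0-e_0}\leq9\rho$ for $|r|\leq s$, and
\[
 U_\pm(s)^*e_j=e^{iNs}e_j\pm\chi e_0+R_\pm,\qquad\text{where}\quad \tfrac25\rho\leq|\chi|\leq\rho,\quad\norm{R_\pm}\leq9\rho^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $e_0=(e_0\mp a)\pm\sum a_je_j$. Use \eqref{eq:H} and $\norm{H_\pm e_j}\leq2n_j$.

(ii) The reflection which fixes $e_0$ and changes the signs of the other $e_j$ conjugates $H_+$ to $H_-$. This gives the formula.
The vector $e_0$ lies in the form domain, and the value of the form at $e_0$ is $K-K=0$.
So $f$ is the Fourier transform of a probability measure with a finite first moment and mean zero.

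(iii) The first bound follows from (i), \eqref{eq:sparse} and $1/N\leq\psi(1/N)$. By \eqref{eq:H} and Duhamel's formula,
\[
 U_\pm(s)^*e_j=e^{iNs}e_j\pm iN\rho\int_0^se^{iN(s-r)}U_\pm(-r)e_0\,dr .
\]
Replacing $U_\pm(-r)e_0$ by $e_0$, we get the claim with $\chi=\rho(e^{iNs}-1)$.
\end{proof}

The logarithm in \eqref{eq:S} comes from the following form of the Salem--Zygmund lower bound \cite{SZ}.

\begin{lemma}\label{l:SZ}
Let $\eps_1,\eps_2,\ldots$ be independent symmetric signs. With probability tending to one as $N\to\infty$,
\[
 \max_{N\leq n\leq2N}\Bigl|\sum_{k=1}^n\eps_ke^{ikN/n}\Bigr|\geq\frac1{16}\sqrt{N\ln N}.
\]
\end{lemma}

\begin{proof}
Put $R:=\lfloor N^{1/8}\rfloor$ and $u:=\sqrt{\ln R}$. For $1\leq m\leq R$ put
\[
 \theta_m:=\frac N{N+m\lfloor N^{1/4}\rfloor},\qquad X_m:=\frac1{\sqrt N}\sum_{k=1}^N\eps_k\cos k\theta_m .
\]
The points $\theta_m\in[1/2,1]$ are at distances at least $N^{-3/4}/8$ from each other.
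Summing geometric progressions, we get $\Expect X_m^2=1/2+O(N^{-1})$, and $\Expect X_mX_l=O(N^{-1/4})$ for $m\neq l$.
Since $\ln\cosh x=x^2/2+O(x^4)$, uniformly in $m\neq l$ we have
\[
 \Expect e^{uX_m}\sim R^{1/4},\qquad\Expect e^{u(X_m+X_l)}\sim R^{1/2},\qquad\Expect e^{2uX_m}\sim R .
\]
So $Q:=\sum_me^{uX_m}$ satisfies $\Expect Q\sim R^{5/4}$ and $\Expect Q^2\sim R^{5/2}$.
By Chebyshev's inequality, $Q\geq R^{5/4}/2$ with probability tending to one.
For large $N$ this implies $\max_mX_m\geq u/5\geq\sqrt{\ln N}/15$.
Finally, for $n=N+m\lfloor N^{1/4}\rfloor$ the terms with $N<k\leq n$ contribute at most $N^{3/8}$.
\end{proof}

In the two proofs below $\delta:=10^{-5}$, $x:=e_0$, and $D$ is the linear span of $e_0,e_1,\ldots$

\begin{proof}[Proof of Theorem~\ref{t:unitary}(a)]
Let $\psi$ be a modulus equal to $\delta\sqrt{t/\ln(1/t)}$ for small $t$.
Choose $(n_j)$ sparse for both $\psi$ and $\varphi$, with $K\leq1$ and $a_j=O(\varphi(1/n_j))$.
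Let $U_k=U_{\eps_k}$ with independent symmetric signs $\eps_k$.
By \eqref{eq:H} and Lemma~\ref{l:model}(ii), property (A2) holds with $L_0=i\Lambda$.
By Lemma~\ref{l:model}(i) and \eqref{eq:sparse}, property (A3) holds for both $\varphi$ and $\psi$.
As $\psi$ satisfies \eqref{eq:W}, the WLLN holds. In particular, $W_n(1/n)e_0\to e_0$ in probability.

Fix a large $j$, and put $N:=n_j$ and $\rho:=a_j=\delta/\sqrt{N\ln N}$.
We use the following case of Lemma~\ref{l:tail}, with $u^2=56\ln N$.
\begin{itemize}
\item[($*$)] In a Hilbert space, a sum of at most $2N$ martingale differences of norm at most $A\rho$ has norm at most $11A\delta$, except with probability at most $N^{-4}$.
\end{itemize}
Let $N\leq n\leq2N$, $s:=1/n$ and $\theta:=N/n$; we omit the argument $s$. By Lemma~\ref{l:model}(iii) and induction,
\[
 z_k:=W_k^*e_j-e^{ik\theta}e_j=\sum_{l=1}^ke^{i(l-1)\theta}\,U_k^*\ldots U_{l+1}^*(\eps_l\chi e_0+R_{\eps_l}).
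\]
The terms with $\chi$ are martingale differences in the order $l=k,k-1,\ldots,1$.
The terms with $R$ contribute at most $18N\rho^2=o(1)$.
So by ($*$), with probability $1-O(N^{-2})$ we have $\norm{z_k}\leq12\delta$ for all $n\in[N,2N]$ and $k\leq n$.

By Lemma~\ref{l:model}(ii), $W_ne_0=f^ne_0+\sum_{k=1}^n\eps_kf^{n-k}W_{k-1}b$. Hence
\[
 \langle W_ne_0,e_j\rangle=\langle b,e_j\rangle\sum_{k=1}^n\eps_ke^{-i(k-1)\theta}+\sum_{k=1}^n\eps_kc_k ,
\]
where $c_k$ depends only on $\eps_1,\ldots,\eps_{k-1}$, and $|c_k|\leq\norm b\,(\norm{z_{k-1}}+n|1-f|)$.
Here $\norm b\leq9\rho$ and $n|1-f|=o(1)$. Also
\[
 |\langle b,e_j\rangle|=|\langle e_0,U_+^*e_j\rangle|\geq|\chi|-9\rho^2\geq\rho/3 .
\]
Apply ($*$) with $A=117\delta$ to the differences $\eps_kc_k\mathbf 1\{\norm{z_{k-1}}\leq12\delta\}$.
We see that with probability $1-O(N^{-2})$ the last sum is at most $1287\delta^2$ in absolute value for all $n\in[N,2N]$.
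So by Lemma~\ref{l:SZ}, with probability tending to one as $j\to\infty$,
\[
 \max_{n_j\leq n\leq2n_j}\norm{W_n(1/n)e_0-e_0}\geq\frac\delta{48}-1287\delta^2>0 .
\]
By Fatou's lemma, this almost surely happens for infinitely many $j$.
On the other hand, a subsequence of $W_n(1/n)e_0$ tends to $e_0$ almost surely. Hence the sequence diverges almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unitary}(b)]
Put $\psi(t):=\min(\varphi(t),t^{2/3})$, and choose $(n_j)$ sparse for $\psi$ with $K\leq1$.
Let $\Gamma$ be the self-adjoint operator with $\Gamma e_0=0$ and $\Gamma e_j=\Gamma_je_j$; the numbers $\Gamma_j>0$ are chosen below.
Let $\eps$ take the values $1,-1,0$ with probabilities $\frac14,\frac14,\frac12$. Let $\xi$ be uniform on $[-1,1]$ and independent of $\eps$.
The random Hamiltonian is $H_\pm$ if $\eps=\pm1$, and $\xi\Gamma$ if $\eps=0$.
As above, its group lies in $\Rcal_\varphi(\ell_2)$, with $L_0=i\Lambda/2$. So $e^{-L_0t}e_0=e_0$.

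Fix a large $j$. Put $N:=n_j$, $\rho:=a_j$ and $m:=\lfloor\delta/\rho\rfloor$, and let $Ns\in[1-m^{-2},1]$.
Put $\theta_k:=Ns$ if $\eps_k\neq0$, and $\theta_k:=\xi_k\Gamma_js$ if $\eps_k=0$. Let $\Theta_k:=\theta_1+\ldots+\theta_k$.
By Lemma~\ref{l:model}(iii),
\[
 W_m(s)^*e_j=e^{i\Theta_m}e_j+\sum_{k=1}^me^{i\Theta_{k-1}}U_m^*\ldots U_{k+1}^*(\eps_k\chi e_0+R_k),\qquad\norm{R_k}\leq9\rho^2 .
\]
Since $\norm{U_m^*\ldots U_{k+1}^*e_0-e_0}\leq9(m-1)\rho$, we obtain
\begin{equation}\label{eq:runs}
 |\langle W_m(s)e_0,e_j\rangle|\geq\frac\rho3\Bigl|\sum_{k=1}^m\eps_ke^{i\Theta_{k-1}}\Bigr|-9\delta^2 .
\end{equation}

Split the indices with $\eps_k\neq0$ into maximal runs of consecutive integers.
With probability tending to one, at least $m/9$ of the runs have length one.
For a moment set $\theta_k=1$ for $\eps_k\neq0$, and regard the other $\theta_k$ as free parameters.
There is a free parameter between any two runs.
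So we can give all the sums over runs the same argument, and then the sum in \eqref{eq:runs} has absolute value at least $m/9$.

Almost surely $\xi_1,\ldots,\xi_m$ are rationally independent.
By Kronecker's theorem and compactness, there is a finite random $\ell$ such that the map $r\mapsto(\xi_kr)_{k\leq m}$ sends every segment of length $\ell$ to an $m^{-2}$-net of $(\R/2\pi\Z)^m$ in the maximum metric.
Choose $\Gamma_j$ so large that $\Pr\{\ell>\Gamma_j/(Nm^2)\}\leq1/j$.
Outside this event, for some admissible $s$ all $\theta_k$ are within $m^{-2}$ of the chosen values modulo $2\pi$.
This changes the sum by at most $1$.
So with probability tending to one as $j\to\infty$, there is $s$ such that the right-hand side of \eqref{eq:runs} is at least $\delta/60-9\delta^2>0$.
It remains to note that $m\to\infty$ and $t=ms\leq\delta/(N\psi(1/N))\to0$.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

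The main task is to construct a counterexample when \eqref{eq:W} fails.
We first encode an almost extremal martingale of length $n$ by four idempotent operators.
Then we couple infinitely many such blocks, with lengths $n_j$, to one vector.
The difficulty is to keep (A1), since each block may respond with a vector of norm about one.
For this reason the $j$-th block is driven through a filter which reacts mainly to frequencies of order $n_j$.

For a real function or finite sequence $w$, denote by $V(w)$ its \textbf{\emph{$2$-variation}}:
\[
 V(w)^2:=\sup_{r_0<\ldots<r_m}\sum_{i=1}^m|w(r_i)-w(r_{i-1})|^2 .
\]
This is a seminorm. For $h\in L_2(\R)$ denote
\[
 A_nh(r):=n\int_{-\infty}^re^{-n(r-r')}h(r')\,dr' .
\]

\begin{lemma}\label{l:filter}
Let $n_{j+1}\geq16^jn_j$ for all $j\geq1$. Then for each real $h\in L_2(\R)$
\[
 \sum_j\frac{V(A_{n_j}h)^2}{n_j}\leq36\norm h_2^2 .
\]
\end{lemma}

\begin{proof}
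For real $x,y$ we have $(x-y)^2\leq2\bigl|x|x|-y|y|\bigr|$.
So each real $w\in W^{1,2}(\R)$ satisfies
\[
 V(w)^2\leq4\int|ww'|\leq4\norm w_2\norm{w'}_2 .
\]
The operator $A_n$ is the Fourier multiplier $n/(n+i\lambda)$. Hence $\norm{A_nh}_2\leq\norm h_2$ and $\norm{(A_nh)'}_2\leq n\norm h_2$.
The first bound gains the factor $2^{-j}$ if the spectrum of $h$ lies in $\{|\lambda|\geq2^jn\}$.
The second one gains the same factor if the spectrum lies in $\{|\lambda|\leq2^{-j}n\}$.

Let $h_j$ be the part of $h$ with the spectrum in $\{2^{-j}n_j<|\lambda|<2^jn_j\}$.
Splitting $h$ into $h_j$ and the low and high frequency parts, all of which are real, we get
\[
 n_j^{-1/2}\,V(A_{n_j}h)\leq2\norm{h_j}_2+4\cdot2^{-j/2}\norm h_2 .
\]
The $h_j$ are pairwise orthogonal, so the lemma follows from the triangle inequality in $\ell_2$.
\end{proof}

Now we describe one block.
It is based on a walk of the lamplighter kind; for related links between random walks, cocycles and smoothness see \cite{NP}.
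Fix $n$, and take dyadic differences in $\Xcal$ such that
\begin{equation}\label{eq:extremal}
 \Expect_\eta\Bigl\|\sum_{k=1}^nd_k(\eta)\Bigr\|^2=1,\qquad\sum_{k=1}^n\Expect_\eta\norm{d_k(\eta)}^2\leq\frac2{\tau_n(\Xcal)^2}.
\end{equation}
Here and below a subscript of $\Expect$ means the uniform average over the indicated signs.
Put $d_k:=0$ for all other $k\in\Z$.
Let $Z:=\Z\times\{\pm1\}^n\times\{\pm1\}$. Let $E$ be the space of functions $v\colon Z\to\Xcal$ with the finite norm given by
\[
 \norm v^2:=\frac1n\sum_{k\in\Z}\Expect_{\eta,\sigma}\norm{v(k,\eta,\sigma)}^2 .
\]
It is isometric to $\ell_2(\Xcal)$. Define $u\in E$ by $u(k,\eta,\sigma):=d_k(\eta)$. Then
\begin{equation}\label{eq:u}
 \norm u^2\leq\frac2{n\,\tau_n(\Xcal)^2}.
\end{equation}

Let $\Omega:=\{0,1\}\times\{\pm1\}$ with the uniform measure. For $\omega=(p,\eps)\in\Omega$ define $\Phi_\omega\colon Z\to Z$ by
\[
 \Phi_\omega(k,\eta,\sigma):=
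 \begin{cases}
 (k+1,\eta',\eps),&\text{if }k\equiv p\pmod2,\\
 (k,\eta,\sigma),&\text{otherwise.}
 \end{cases}
\]
Here $\eta'$ is $\eta$ with the $k$-th coordinate multiplied by $\sigma$; if $k\notin\{1,\ldots,n\}$, then $\eta'=\eta$.
In the first case we say that a \emph{move} occurs.
Put $S_\omega v:=v\circ\Phi_\omega$.
Two properties are immediate: $S_\omega^2=S_\omega$, and $S_\omega u$ does not depend on $\eps$.

Let $\omega_i=(p_i,\eps_i)$ for $1\leq i\leq m$, and apply $\Phi_{\omega_1},\ldots,\Phi_{\omega_m}$ in this order to a point $(k,\eta,\sigma)$.
Let $i_1<\ldots<i_N$ be the indices at which moves occur.
They depend only on $p_1,\ldots,p_m$ and on the parity of $k$.
Put $i_0:=0$, $i_{N+1}:=m+1$, $\sigma_0:=\sigma$, and $\sigma_l:=\eps_{i_l}$ for $1\leq l\leq N$.

\begin{lemma}\label{l:block}
We have $\norm{S_{\omega_1}\ldots S_{\omega_m}}\leq2$.
For real $\beta_0,\ldots,\beta_{m+1}$, the vector $v:=\sum_{i=0}^m(\beta_i-\beta_{i+1})S_{\omega_1}\ldots S_{\omega_i}u$ satisfies
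\begin{equation}\label{eq:identity}
 \norm v^2=\frac1n\sum_{k\in\Z}\Expect_{\eta,\sigma}\Bigl\|\sum_{l=0}^N(\beta_{i_l}-\beta_{i_{l+1}})\,\sigma_l\,d_{k+l}(\eta)\Bigr\|^2\leq\frac4nV(\beta)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The operator $S_{\omega_1}\ldots S_{\omega_i}$ is the composition with $\Phi_{\omega_i}\circ\ldots\circ\Phi_{\omega_1}$.
For $i_l\leq i<i_{l+1}$ this map sends $(k,\eta,\sigma)$ to $(k+l,\eta^{(l)},\sigma_l)$.
Here $\eta^{(l)}$ is $\eta$ with the coordinates $k,\ldots,k+l-1$, where they exist, multiplied by $\sigma_0,\ldots,\sigma_{l-1}$.
So the map is injective on each of the four sets where $\sigma$ and the parity of $k$ are fixed.
This gives the first bound.

Define $\tilde\eta:=\eta^{(N+1)}$ by the same rule.
Since $d_{k+l}$ is odd in the $(k+l)$-th coordinate and does not depend on the later ones, $d_{k+l}(\eta^{(l)})=\sigma_ld_{k+l}(\tilde\eta)$. Therefore
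\[
 v(k,\eta,\sigma)=\sum_{l=0}^N(\beta_{i_l}-\beta_{i_{l+1}})\,\sigma_l\,d_{k+l}(\tilde\eta).
\]
For fixed $k$ and $\sigma$, the map $\eta\mapsto\tilde\eta$ is a bijection. This proves the equality in \eqref{eq:identity}.

The coefficients there do not depend on $\eta$, so the summands are again dyadic differences.
Hence the $k$-th average is at most
\[
 \tau_n(\Xcal)^2\sum_{l=0}^N(\beta_{i_l}-\beta_{i_{l+1}})^2\,\Expect_\eta\norm{d_{k+l}}^2 .
\]
By \eqref{eq:extremal}, the sum of these quantities over all $k$ of one parity is at most $2V(\beta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The sufficiency of both conditions follows from Theorem~\ref{t:suff}, since $\tau_n(\ell_2(\Xcal))=\tau_n(\Xcal)$.

The classes $\Rcal_\varphi$ and both laws are preserved by isomorphisms of Banach spaces.
Splitting off a line in $\Xcal$, we see that $\ell_2(\Xcal)$ is isomorphic to $\ell_2\oplus\ell_2(\Xcal)$.
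If \eqref{eq:W} holds and \eqref{eq:S} fails, then the direct sum of the group from Theorem~\ref{t:unitary}(a) and the identity violates the SLLN.
So it remains to assume that \eqref{eq:W} fails, and to violate the WLLN.

\smallskip
\emph{The construction.}
Choose a sequence $(n_j)$ which is sparse for $\varphi$ and satisfies
\[
 n_{j+1}\geq16^jn_j,\qquad\inf_j\sqrt{n_j}\,\tau_{n_j}(\Xcal)\,a_j>0,\qquad\text{where }a_j:=\varphi(1/n_j).
\]
Let $E_j$, $u_j$ and $S^j_\omega$ be the objects constructed above for $n=n_j$.
Let $\kappa_j>0$ be parameters to be chosen at the end. The constants $C$ below do not depend on $j$ or on these parameters.
By \eqref{eq:u}, $\norm{u_j}\leq Ca_j$.

Let $\Ycal$ be the space of collections $y=(c,(w_j,v_j)_{j\geq1})$ with $c,w_j\in\Cx$, $v_j\in E_j$ and
\[
 \norm y^2:=|c|^2+\sum_j\bigl(a_j^2|w_j|^2+\norm{v_j}^2\bigr)<\infty .
\]
It is isomorphic to $\ell_2\oplus\ell_2(\Xcal)$, and so to $\ell_2(\Xcal)$.
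Let $x\in\Ycal$ be the vector with $c=1$ and all other coordinates zero.
For $\omega=(p,\eps)\in\Omega$, let $U_\omega(t)$ be the solution operator of the system
\begin{equation}\label{eq:system}
 \dot c=0,\qquad\dot w_j=n_j(\eps c-w_j),\qquad\dot v_j=\kappa_j(S^j_\omega-I)v_j+\dot w_j\,u_j .
\end{equation}
For each $j$ this is a linear system with bounded coefficients.

\smallskip
\emph{Property (A1).}
A product $U_{\omega_1}(t_1)\ldots U_{\omega_k}(t_k)$ is the solution operator of \eqref{eq:system} on $[0,t]$, where $t=\sum t_i$, with a piecewise constant $\omega(r)=(p(r),\eps(r))$.
Let $P_j(t,r)$ be the propagator of the equation $\dot v=\kappa_j(S^j_{\omega(r)}-I)v$. Then
\begin{equation}\label{eq:duhamel}
 v_j(t)=P_j(t,0)v_j(0)+\int_0^tP_j(t,r)u_j\,\dot w_j(r)\,dr .
\end{equation}
Let $r_1>\ldots>r_m$ be the points of an auxiliary Poisson process of intensity $\kappa_j$ on $[0,t]$, and let $\Expect'$ be its expectation.
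The Dyson series says that $P_j(t,r)$ is the $\Expect'$-average of the product $S^j_{\omega(r_1)}S^j_{\omega(r_2)}\ldots$ over the points $r_i>r$.
So $\norm{P_j(t,r)}\leq2$ by Lemma~\ref{l:block}.

If $c=0$, then $w_j(r)=e^{-n_jr}w_j(0)$, and therefore
\begin{equation}\label{eq:czero}
 |w_j(t)|\leq|w_j(0)|,\qquad\norm{v_j(t)}\leq2\norm{v_j(0)}+Ca_j|w_j(0)| .
\end{equation}
Now let the initial vector be $x$.
Then $w_j=A_{n_j}h$ on $[0,t]$, where $h(r):=\eps(r)\mathbf 1_{[0,t]}(r)$. In particular, $|w_j|\leq1$.
With $r_0:=t$ and $r_{m+1}:=0$, formula \eqref{eq:duhamel} becomes
\[
 v_j(t)=\Expect'\sum_{i=0}^m\bigl(w_j(r_i)-w_j(r_{i+1})\bigr)\,S^j_{\omega(r_1)}\ldots S^j_{\omega(r_i)}u_j .
\]
By Lemmas~\ref{l:block} and~\ref{l:filter},
\begin{equation}\label{eq:energy}
 \sum_j\norm{v_j(t)}^2\leq4\sum_j\frac{V(A_{n_j}h)^2}{n_j}\leq144\,t .
\end{equation}
Since $\sum a_j^2<\infty$, estimates \eqref{eq:czero} and \eqref{eq:energy} show that the product acts on $\Ycal$ with norm at most $C(1+\sqrt t)$.

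\smallskip
\emph{Properties (A2) and (A3).}
Since $S^j_\omega$ is idempotent,
\begin{equation}\label{eq:idem}
 e^{\kappa_jr(S^j_\omega-I)}=S^j_\omega+e^{-\kappa_jr}(I-S^j_\omega).
\end{equation}
The coordinates of $U_\omega(t)x$ are $c=1$ and
\[
 w_j(t)=\eps(1-e^{-n_jt}),\qquad v_j(t)=\eps\int_0^te^{\kappa_j(t-r)(S^j_\omega-I)}u_j\;n_je^{-n_jr}\,dr .
\]
By \eqref{eq:idem} the integral does not depend on $\eps$, because $S^j_\omega u_j$ does not. Hence $F(t)x=x$.
Also, by \eqref{eq:sparse},
\[
 \norm{U_\omega(t)x-x}\leq C\sum_ja_j\min(1,n_jt)\leq4C\varphi(t).
\]

Let $\Ycal_j\subset\Ycal$ consist of the vectors whose only nonzero coordinates are $w_j$ and $v_j$.
Let $D$ be the linear span of $x$ and all $\Ycal_j$; it is dense.
Each $\Ycal_j$ is invariant under the four semigroups, and their generators on it are bounded.
Together with (A1) and the last estimate, this gives the strong continuity and (A3).

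Let $G_j$ be the average of the four generators on $\Ycal_j$.
By the Lie product formula and \eqref{eq:czero}, $\norm{e^{G_jt}}\leq C$.
So the direct sum of the $e^{G_jt}$ and the identity on $\Cx x$ is a strongly continuous semigroup $e^{-L_0t}$.
The subspace $D$ is dense, lies in $D(L_0)$ and is invariant under this semigroup. Hence it is a core, and (A2) holds.
Note that $e^{-L_0t}x=x$.

\smallskip
\emph{The failure of the WLLN.}
Take $t=4$. Fix $j$, put $n:=n_j$ and $m:=4n$, and omit the index $j$.
Let $\omega_i=(p_i,\eps_i)$ be independent and uniform.
The vector $W_m(4/m)x$ is the value at time $4$ of the solution of \eqref{eq:system} with $\omega(r)=\omega_i$ for $4-\frac in<r<4-\frac{i-1}n$.

Put $\beta_i:=w(4-\frac{i-1}n)$ for $1\leq i\leq m+1$, and $\beta_0:=\beta_1$. With $q:=1-e^{-1}$ we have
\begin{equation}\label{eq:beta}
 \beta_{m+1}=0,\qquad\beta_i=q\,\eps_i+(1-q)\beta_{i+1}\quad(1\leq i\leq m).
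\end{equation}
By \eqref{eq:duhamel} and \eqref{eq:idem}, as $\kappa\to\infty$ the coordinate $v(4)$ tends to
\[
 v^*:=\sum_{i=0}^m(\beta_i-\beta_{i+1})S_{\omega_1}\ldots S_{\omega_i}u .
\]
We now fix $\kappa=\kappa_j$ so large that $\norm{v(4)-v^*}\leq1/j$ for all $(\omega_1,\ldots,\omega_m)\in\Omega^m$.

We estimate $\Expect\norm{v^*}^2$ from below by the equality in \eqref{eq:identity}.
Keep only the $n$ values $-n<k\leq0$; for them the term with $l=0$ vanishes.
Condition on $p_1,\ldots,p_m$. This fixes $N$ and $i_1,\ldots,i_N$.
By \eqref{eq:beta}, $\beta_i$ depends only on $\eps_i,\ldots,\eps_m$, and
\[
 \Expect_\eps\bigl[(\beta_{i_l}-\beta_{i_{l+1}})\,\eps_{i_l}\bigr]=q\qquad\text{for }1\leq l\leq N .
\]
So by Jensen's inequality the conditional expectation of the $k$-th average in \eqref{eq:identity} is at least
\[
 q^2\,\Expect_\eta\Bigl\|\sum_{l=1}^Nd_{k+l}(\eta)\Bigr\|^2 .
\]
If $N\geq2n$, then this equals $q^2$ by \eqref{eq:extremal}.
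Each $\omega_i$ causes a move with conditional probability $1/2$, given the previous ones.
So $N$ is binomial with the parameters $4n$ and $1/2$, and $\Pr\{N\geq2n\}\geq1/2$.
Thus $\Expect\norm{v^*}^2\geq q^2/2$, and
\[
 \liminf_{j\to\infty}\Expect\norm{W_{4n_j}(1/n_j)x-x}^2\geq q^2/2 .
\]
By (A1) these random vectors are uniformly bounded. Hence they do not tend to zero in probability.
\end{proof}

\section{Discussion and conclusion}\label{s:concl}

The question of \cite{DS2} about the restrictions on the space has different answers in two regimes.
When the generators are averaged on a common domain, the strong laws of \cite{Kurtz, Komagorov} need no geometry.
For any modulus rougher than the linear one, even the WLLN for the class $\Rcal_\varphi(\ell_2(\Xcal))$ forces an equivalent uniformly smooth norm on $\Xcal$.
The constants $\tau_n(\Xcal)$ then determine how rough the orbits may be.

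Theorem~\ref{t:main} is a statement about a class, and a particular random semigroup may satisfy the SLLN when \eqref{eq:S} fails.
The semigroups of \S\ref{s:main} are stable, but they are not contractions in the given norm of $\ell_2(\Xcal)$.
We do not know whether \eqref{eq:W} remains necessary if only contractions of this norm, or only random semigroups with two values, are allowed.

The example in Theorem~\ref{t:unitary}(b) uses a continuous distribution.
For random semigroups with finitely many values, we do not know which moduli give the convergence uniformly in $t$.

Finally, the trace class over an infinite-dimensional Hilbert space has no equivalent uniformly smooth norm.
For unitary channels this causes no difficulty, since the strong convergence of unitaries to a unitary, as in Theorem~\ref{t:point}, implies the convergence of the transformed states in the trace norm.
For general quantum dynamical semigroups, it remains open to what extent complete positivity can replace the smoothness of the space.

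\begin{thebibliography}{99}

\bibitem{OSS19} Yu.\,N. Orlov, V.\,Zh. Sakbaev, O.\,G. Smolyanov. Feynman formulas and the law of large numbers for random one-parameter semigroups. \emph{Proc. Steklov Inst. Math.} 306 (2019), 196--211.

\bibitem{GOSS} J.\,E. Gough, Yu.\,N. Orlov, V.\,Zh. Sakbaev, O.\,G. Smolyanov. Law of large numbers for random quantum dynamical semigroups. arXiv:2203.02266.

\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng, J.\,A. Tropp. Concentration for random product formulas. \emph{PRX Quantum} 2 (2021), 040305.

\bibitem{Sakbaev16} V.\,Zh. Sakbaev. On the law of large numbers for compositions of independent random semigroups. \emph{Russian Math.} 60.10 (2016), 72--76.

\bibitem{DS1} S.\,V. Dzhenzher, V.\,Zh. Sakbaev. The Strong Law of Large Numbers for random semigroups on uniformly smooth Banach spaces. \emph{Adv. Oper. Theory} 11.1 (2026), article 4.

\bibitem{DS2} S.\,V. Dzhenzher, V.\,Zh. Sakbaev. The Strong Law of Large Numbers for random semigroups with unbounded generators on uniformly smooth Banach spaces. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} (2026), doi:10.1142/S0219025726500049.

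\bibitem{Beck} A. Beck. A convexity condition in Banach spaces and the strong law of large numbers. \emph{Proc. Amer. Math. Soc.} 13 (1962), 329--334.

\bibitem{HJP} J. Hoffmann-J{\o}rgensen, G. Pisier. The law of large numbers and the central limit theorem in Banach spaces. \emph{Ann. Probab.} 4 (1976), 587--599.

\bibitem{Komagorov} A.\,E. Komagorov. Strong law of large numbers for random semigroups in norm topology. arXiv:2610.41346.

\bibitem{Kurtz} T.\,G. Kurtz. A random Trotter product formula. \emph{Proc. Amer. Math. Soc.} 35 (1972), 147--154.

\bibitem{Pisier16} G. Pisier. \emph{Martingales in Banach Spaces}. Cambridge University Press, 2016.

\bibitem{Wenzel} J. Wenzel. Uniformly convex operators and martingale type. arXiv:math/0202073.

\bibitem{Chernoff} P.\,R. Chernoff. Note on product formulas for operator semigroups. \emph{J. Funct. Anal.} 2 (1968), 238--242.

\bibitem{EN} K.-J. Engel, R. Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

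\bibitem{Lotz} H.\,P. Lotz. Uniform convergence of operators on $L^\infty$ and similar spaces. \emph{Math. Z.} 190 (1985), 207--220.

\bibitem{Pisier75} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20 (1975), 326--350.

\bibitem{James} R.\,C. James. Some self-dual properties of normed linear spaces. In: \emph{Symposium on Infinite-Dimensional Topology}, Ann. of Math. Studies 69 (1972), 159--175.

\bibitem{Enflo} P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. \emph{Israel J. Math.} 13 (1972), 281--288.

\bibitem{RS} A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

\bibitem{BT} B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18 (2008), 1848--1869.

\bibitem{Friedrichs} K.\,O. Friedrichs. On the perturbation of continuous spectra. \emph{Comm. Pure Appl. Math.} 1 (1948), 361--406.

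\bibitem{SZ} R. Salem, A. Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91 (1954), 245--301.

\bibitem{NP} A. Naor, Y. Peres. Embeddings of discrete groups and the speed of random walks. \emph{Int. Math. Res. Not.} (2008), rnn076.

\end{thebibliography}

\end{document}
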